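# On the complexity of optimizing over association schemes, with application to spanning subgraph problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of finding a maximum weight copy of a given graph $H$ on $n$ vertices in a weighted complete graph on the same vertices. When $H$ is distance regular, this is the class of problems for which de Klerk and Pasechnik constructed semidefinite programming relaxations from association schemes.

We show that weighted perfect matching is essentially the only nontrivial tractable case. If $H$ is any (symmetrized) relation of any association scheme, with valency between $2$ and $n-3$, then satisfiability of formulas of length $n^{\varepsilon}$ reduces to the problem for $H$ in randomized polynomial time. Here $\varepsilon>0$ is an absolute constant. The same holds for every regular graph of valency between $2$ and $n^{1/200}$. As a consequence, linear optimization over the convex hull of a symmetric association scheme is hard in the same sense, unless the scheme has one class or is the scheme of a perfect matching.

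**Keywords:** association schemes, distance regular graphs, quadratic assignment problem, perfect matching, computational complexity

**AMS classification:** 90C27, 05E30, 68Q17

## 1 Introduction

Given a graph $H$ on $n$ vertices, identified with its adjacency matrix, and a symmetric weight matrix $W$, consider the quadratic assignment problem

$$\mathrm{opt}(H,W):=\max\left\{\tfrac12\,\mathrm{trace}(WP^THP)\ :\ P\in\Pi_n\right\},\tag{1}$$

where $\Pi_n$ is the set of permutation matrices. De Klerk and Pasechnik [5] observed that several classical problems have this form with $H$ distance regular. Examples are the traveling salesman, maximum bisection and maximum $p$-section problems. From the eigenvalues of the association scheme of $H$ they derived a semidefinite programming relaxation for every such problem; see also [4]. Later work studied the integrality gaps of these relaxations [12] and exact integer versions of them [6].

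One association scheme needs no relaxation. If $H$ is a perfect matching, then (1) is solved by Edmonds' algorithm [8]. It is natural to ask whether there are other such schemes. Since association schemes are far from being classified, the question cannot be settled one family at a time.

In this paper we show that, for symmetric schemes and under a standard complexity assumption, there are no other nontrivial cases. By a *scheme graph* we mean the undirected graph underlying a single non-identity relation of an association scheme. All distance regular graphs are scheme graphs, and so are all graphs that are both vertex-transitive and edge-transitive.

**Theorem 1.1.** *There are a constant $\varepsilon>0$ and a randomized polynomial time algorithm with the following property. The input is a CNF formula $\Phi$ of length at most $n^{\varepsilon}$ and a $k$-regular graph $H$ on $n$ vertices such that*

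*(a) $H$ is a scheme graph and $2\le k\le n-3$, or*

*(b) $2\le k\le n^{1/200}$.*

*The output is an integer $\tau$ and a symmetric integer matrix $W$ with entries of absolute value at most $n^2$. If $\Phi$ is satisfiable, then $\mathrm{opt}(H,W)\ge\tau$. Otherwise $\mathrm{opt}(H,W)<\tau$ with probability at least $1/2$.*

The range in (a) is best possible. Problem (1) is trivial for $k\in\{0,n-1\}$, and is a perfect matching problem for $k\in\{1,n-2\}$.

Call a family of graphs or schemes *constructible* if a member with at least $N$ points can be produced in time polynomial in $N$.

**Corollary 1.2.** *The following problems are strongly NP-hard under randomized reductions, and have no polynomial time algorithm unless $\mathrm{NP}=\mathrm{ZPP}$.*

1. *Problem (1), for any constructible family of graphs satisfying (a) or (b).*
2. *Linear optimization over $\mathrm{conv}\{(P^TA_0P,\dots,P^TA_dP):P\in\Pi_n\}$, for any constructible family of symmetric association schemes $\{A_0,\dots,A_d\}$ that contains no one-class scheme and no two-class scheme with valencies $1$ and $n-2$.*

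*For the two excluded types of scheme, the second problem is solvable in polynomial time.*

The closest earlier results treat patterns of a prescribed shape. Kirkpatrick and Hell [14] classified the case where $H$ consists of disjoint copies of a fixed graph, and Papadimitriou and Yannakakis [15] treated the case where $H$ is a tree. In both cases the boundary of tractability is governed by matchings. Jansen and Marx [13] found a similar boundary for subgraph isomorphism with patterns from a hereditary class. In their setting one may delete vertices of the pattern and use a larger host graph. Neither is possible in (1), and the answers differ: complete graphs are hard there and trivial here. The general study of convex hulls of orbits of the symmetric group goes back to Barvinok and Vershik [2].

Our reductions fix almost all of $H$ and leave a few vertices free to exchange positions. The difficulty is that the free vertices might be attached in an unintended way that still produces a graph isomorphic to $H$. In some cases an isomorphism invariant excludes this. In the others we insert the same instance at many random places. A copy that misbehaved at most of these places would carry more information about them than a copy of $H$ can hold.

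### Notation

All graphs have vertex set $V$, with $|V|=n$. A *copy* of $H$ is a graph on $V$ isomorphic to $H$. We write $N(a)$ for the neighborhood of $a$ in $H$, and $H[M]$ for the subgraph induced by $M$. Adjacency and distance refer to $H$ unless another graph is named. A copy $X$ *agrees with $H$ outside $M$* if $X-M=H-M$.

The phrase "with high probability" means with probability $1-o(1)$ as $n\to\infty$, uniformly in the input. We will use the fact that any family of at most $n^4$ subsets of $V$, each of size at least $\sigma$, is met by a set of size $O((n/\sigma)\log n)$, which can be found greedily.

## 2 Preliminaries

### 2.1 Association schemes

**Definition 2.1.** An *association scheme* is a set $\{A_0,\dots,A_d\}$ of nonzero zero-one $n\times n$ matrices, called *relations*, such that $A_0=I$, the sum of the $A_i$ is the all-ones matrix $J$, the set is closed under transposition, and its span is closed under multiplication. A *scheme graph* is a symmetric relation $A_i$ with $i\ge1$, or a sum $A_i+A_i^T$ with $A_i$ not symmetric.

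We do not assume commutativity. Every matrix in the span is constant on each relation and has constant row and column sums. For given $i$ and $j$, the number of $c$ with $(a,c)$ in $A_i$ and $(c,b)$ in $A_j$ depends only on the relation containing $(a,b)$.

**Example 2.1.** The distance matrices of a distance regular graph form an association scheme. So do the orbits of a transitive permutation group on ordered pairs. These give the two kinds of scheme graph mentioned in the introduction.

### 2.2 Conventions for the reductions

Standard reductions [11] turn $\Phi$ into an equivalent instance of Hamiltonian path, unweighted maximum cut or three-dimensional matching. We denote the size parameter of the instance in use by $m$. It will always be polynomial in $|\Phi|$ and $\log n$, so we may choose $\varepsilon$ such that

$$m\le n^{10^{-7}}.$$

We assume that $n$ is large, since otherwise $\Phi$ can be decided directly. Whenever a random construction fails one of the checkable conditions that we impose on it, the algorithm outputs $W=0$ and $\tau=0$.

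A *rule* prescribes that certain entries of the copy $X$ equal $0$ or $1$. Give weight $1$ to the prescribed edges and weight $-1$ to the prescribed non-edges, and let $\tau$ be the number of prescribed edges. Then $\mathrm{opt}(H,W)\ge\tau$ exactly when some copy obeys the rules. Except in Section 5.4, we therefore only have to specify rules.

Counting degrees gives the following.

**Lemma 2.1.** *Let $H$ be regular, and let the copy $X$ agree with $H$ outside $M$. Then each vertex outside $M$ has equally many neighbors in $M$ in the two graphs, and $X[M]$ and $H[M]$ have equally many edges.*

### 2.3 Planting a three-dimensional matching problem

An instance of three-dimensional matching consists of two sets $U,U'$ of size $m$ and a set of triples $(j,u,v)\in\{1,\dots,m\}\times U\times U'$. It is *solvable* if $m$ of the triples are pairwise disjoint. We call $j$ a *site*. An element of $U\cup U'$ is *incident* with $j$ if the two lie in a common triple. This defines a bipartite *incidence graph*.

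**Lemma 2.2.** *Given $\ell\ge3$, we may assume that each element is incident with at most three sites, and that the incidence graph has no cycle of length at most $2\ell$. The size of the instance is polynomial in $|\Phi|$ and $\ell$.*

*Proof.* The problem is NP-complete when each element lies in at most three triples [11]. For each incidence $(j,u)$ with $u\in U$, add sites $j_1,\dots,j_\ell$, elements $u_1,\dots,u_\ell$ of $U$, and elements $v_1,\dots,v_\ell$ of $U'$. Add the triples $(j_i,u_i,v_i)$ and $(j_i,u_{i+1},v_i)$, where $u_{\ell+1}=u$. Replace $u$ by $u_1$ in the triples of $j$. Treat the incidences of $U'$ symmetrically.

In a solution, $j_\ell$ covers $u$ exactly when $j$ covers $u_1$, so the new instance is equivalent to the old one. Every edge of the incidence graph has become a path of length $2\ell+1$, and the other new vertices are leaves. □

Unless stated otherwise we take $\ell=3$.

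Let $a_1b_1,\dots,a_mb_m$ be an induced matching of $H$, with vertex set $M$. To *plant* the instance on $M$, identify $U$ with $\{a_1,\dots,a_m\}$ and $U'$ with $\{b_1,\dots,b_m\}$ arbitrarily. Define the *lists*

$$L(u)=\{a_j: u\text{ is incident with }j\}\quad(u\in U),$$

$$L(v)=\{b_j: v\text{ is incident with }j\}\quad(v\in U').$$

We may plant the instance on several disjoint sets at once, and we write $M^*$ for their union. For a set $Z\subseteq V\setminus M^*$, to be specified in each case, the rules are as follows.

- **(R1)** $X$ agrees with $H$ outside $M^*$.
- **(R2)** A vertex $u\in M^*$ is adjacent in $X$ to $z\in Z$ only if $z\in N(a)$ for some $a\in L(u)$.
- **(R3)** Two vertices of the same planted set are adjacent in $X$ only if they lie in a common triple.

A solution yields a copy that obeys the rules. Indeed, in each planted set put $\varphi(u)=a_j$ and $\varphi(v)=b_j$ for each chosen triple $(j,u,v)$. Let $\varphi$ be the identity elsewhere, and take $X_{xy}=H_{\varphi(x)\varphi(y)}$.

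For the converse we use the next lemma. A *private neighbor* of $a\in\{a_j,b_j\}$ is a vertex of $N(a)\setminus M^*$ with no neighbor in $M^*\setminus\{a_j,b_j\}$.

**Lemma 2.3.** *Let the copy $X$ obey (R1)–(R3), and let $M$ be a planted set.*

1. *Suppose $X[M]$ has $m$ disjoint edges, the $j$th of which has both ends incident with $j$. Then the instance is solvable.*
2. *Suppose $Z=V\setminus M^*$ and $X[M]$ has $m$ edges. Let $y_a$ be a private neighbor of $a$, for each $a\in M$. Let $O_j$ be the set of vertices of $M^*$ adjacent in $X$ to $y_{a_j}$ or $y_{b_j}$. Then $O_j\subseteq M$ and $|O_j|\ge2$. If the sets $O_j$ are disjoint and no edge of $X$ joins two of them, then the instance is solvable.*

*Proof.* In part 1, the ends of the $j$th edge lie in a common triple by (R3). Its site is $j$, since the incidence graph has no 4-cycle.

In part 2, rule (R2) shows that each vertex of $O_j$ lies in $M$ and is incident with $j$. If one of $y_{a_j},y_{b_j}$ is adjacent to both $a_j$ and $b_j$, then $|O_j|\ge2$ by Lemma 2.1. Otherwise Lemma 2.1 and (R2) show that $O_j$ meets both $U$ and $U'$.

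Under the final hypothesis, the sets $O_j$ therefore partition $M$ into pairs, and these pairs are the $m$ edges of $X[M]$. Now apply part 1. □

## 3 A counting lemma

Fix $B\subseteq V$. Two copies are *$B$-equivalent* if some permutation that fixes $B$ pointwise maps one to the other. The class of a copy $g(H)$ is determined by the restriction of $g^{-1}$ to $B$. Hence there are at most $n^{|B|}$ classes.

A *trial* is a sample from a given probability distribution. In our applications it is a random place for planting an instance.

**Lemma 3.1.** *Let $0<\theta\le\frac12$ and $T=\lceil(|B|+1)\theta^{-1}\log_2n\rceil$. To each copy $X$ assign a set $\Omega(X)$ of trials that has probability at most $\theta/6$ and depends only on the $B$-equivalence class of $X$. Draw $T$ independent trials. With probability at least $1-1/n$, every set $\Omega(X)$ contains fewer than $\theta T$ of them.*

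*Proof.* Put $h=\lceil\theta T\rceil$. For one class, the probability of failure is at most

$$\binom Th(\theta/6)^h\le2^{-h}\le n^{-|B|-1}.$$

Sum over the classes. □

**Corollary 3.2.** *Let $\theta$ and $T$ be as above. Suppose each trial determines a set $M$ of at most $w$ vertices, which contains any given vertex with probability at most $\lambda$, where $wT\lambda\le\theta/6$. Then the following holds with probability at least $1-1/n$.*

*Let $X$ be any copy that agrees with $H$ outside a set of at most $wT$ vertices disjoint from $B$. Then, with fewer than $\theta T$ exceptions, each of the $T$ trials admits an embedding of $H[B\cup M]$ as an induced subgraph of $X$ that fixes $B$ pointwise.*

*Proof.* For a copy $X$, consider the sets $Y\subseteq V\setminus B$ with $|Y|\le wT$ such that $H-Y$ has an induced embedding in $X$ fixing $B$ pointwise. This collection depends only on the class of $X$, and it is nonempty for the copies in the statement.

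If it is nonempty, take its first member $Y$ in a fixed order, and let $\Omega(X)$ consist of the trials with $M\cap Y\neq\emptyset$. Otherwise put $\Omega(X)=\emptyset$. Now apply Lemma 3.1. □

Combining many instances and then counting information is reminiscent of the lower bounds for instance compression [7, 9]. The use of a small set $B$ to tell vertices apart is familiar from Babai's work on coherent configurations [1].

## 4 Regular graphs of small valency

In this section $H$ is any $k$-regular graph with $2\le k\le n^{\alpha}$, where $\alpha=1/200$.

### 4.1 Sectors and solid edges

Fix $\ell\ge3$, and call a cycle *short* if its length is at most $\ell$. On the edges at a vertex $x$, consider the equivalence relation generated by lying on a common short cycle. Its classes are the *sectors* at $x$. A vertex is *solid* if it has only one sector, and an edge is solid if both its ends are. Non-solid vertices are a version of the local cutvertices of [3].

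**Lemma 4.1.** *Plant an instance as in Lemma 2.2 on $m$ solid edges at pairwise distance greater than $\ell$, with $M^*=M$ and $Z=V\setminus M$. If a copy $X$ obeys the rules, then the instance is solvable.*

*Proof.* We label the edges of $X$ that meet $M$ by sites. An edge $uz$ with $z\notin M$ receives the unique $j$ for which $z$ is adjacent in $H$ to $a_j$ or $b_j$. An edge inside $M$ receives the site of a triple containing its ends. By (R2) and (R3), each end in $M$ is incident with the label.

Let $C$ be a short cycle of $X$ that meets $M$. Its vertices in $M$ cut it into arcs. The first and last edge of an arc have the same label, since the planted edges are far apart. Suppose two labels occurred on $C$. The vertices at which the label changes, alternating with the labels, would form a closed trail of length at most $2\ell$ in the incidence graph, which is impossible. So $C$ carries one label. In particular, a vertex of $M$ that is solid in $X$ has the same label on all its edges.

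Next we show that a vertex $z\notin M$ that is solid in $X$ is solid in $H$. By Lemma 2.1 there is a bijection from the edges at $z$ in $X$ to those in $H$ that is the identity on edges avoiding $M$. If $z$ has two edges to $M$, then their images lie on a triangle $za_jb_j$, and hence in one sector.

Consider two edges at $z$ that lie on a short cycle $C$ of $X$. We claim that their images lie in one sector of $H$. This is clear if $C$ avoids $M$, or if both edges go to $M$. Otherwise the arc through $z$ has at least two interior vertices. Let $j$ be its label. Replace each end of the arc by $a_j$ if it lies in $U$, and by $b_j$ if it lies in $U'$. By (R2) the result is a cycle of $H$, or a path of $H$ from $a_j$ to $b_j$. In the second case the arc is shorter than $C$, and we add the edge $a_jb_j$. Either way we obtain a short cycle of $H$ whose edges at $z$ are the two images, up to interchanging $za_j$ and $zb_j$. This proves the claim, so $z$ is solid in $H$.

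The isomorphic graphs $X$ and $H$ have equally many solid vertices, and all of $M$ is solid in $H$. It follows that all of $M$ is solid in $X$. Thus every vertex of $M$ has a single label, and the vertices of $O_j$ have label $j$. Lemmas 2.1 and 2.3 complete the proof. □

### 4.2 Valency two

Let $k=2$. Take a Hamiltonian path instance $G$ with $m_0$ vertices, and put $\ell=m_0+2$. If all cycles of $H$ are short, then all edges are solid, and we apply Lemma 4.1 to edges from different components.

Otherwise let $M$ consist of $m_0$ consecutive vertices of a long cycle. Identify $M$ with the vertex set of $G$, and require (R1) and $X[M]\subseteq G$. By Lemma 2.1, $X[M]$ is the disjoint union of one path and some cycles. There are no cycles, because $X$ and $H$ have equally many components. Conversely, any Hamiltonian path of $G$ gives a copy obeying the rules.

### 4.3 Valency at least three

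Let $k\ge3$. Let $d$ be least with $(k-1)^d\ge n^{3\alpha}$, and put $\ell=6d+6$. Since $k\le(k-1)^2$ and $(k-1)^d\le n^{4\alpha}$, a ball of radius $\ell$ in any copy has at most

$$\Lambda:=k^{\ell+1}\le n^{55\alpha}$$

vertices. If there are at least $2k\Lambda m$ solid edges, we choose $m$ of them greedily and apply Lemma 4.1.

Assume from now on that there are fewer. Call an edge *remote* if its distance from every solid edge exceeds $\ell$. At most $4k\Lambda^2m\le n^{0.56}$ vertices lie within distance $\ell$ of a solid edge. A random edge is therefore remote with probability at least $1-2n^{-0.44}$.

**Lemma 4.2.** *If $ab$ is remote, then at least $n^{3\alpha}$ vertices other than $a$ can be reached from $a$ by paths of length at most $3d+2$ that avoid $b$.*

*Proof.* We first prove the following by induction on $i\le d$. Let $x$ be non-solid, with no solid edge within distance $3i$, and let $\sigma$ be a sector at $x$. Then the paths of length at most $3i+1$ that leave $x$ through $\sigma$ have at least $(k-1)^i$ different ends.

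The case $i=0$ is clear. For $i\ge1$, take $xy\in\sigma$ and define a tree $F$ as follows.

- If all neighbors of $y$ are non-solid, let $F$ be the star at $y$.
- Otherwise $y$ has a solid neighbor $y'$, all of whose neighbors are non-solid. If $y'$ is adjacent to $x$, then $xy'\in\sigma$, and we let $F$ be the star at $y'$. If not, let $F$ be this star together with $xy$.

In each case $x$ is a leaf of $F$ whose edge lies in $\sigma$. There are $k-1$ other leaves, all non-solid and within distance $3$ of $x$ in $F$.

At each such leaf $z$, choose a sector $\sigma_z$ that does not contain its edge in $F$. Consider the paths of length at most $3i-2$ that leave $z$ through $\sigma_z$. They do not return to $F$, and paths from different leaves are disjoint. Indeed, a first intersection would give a short cycle through $z$ containing both its edge in $F$ and an edge of $\sigma_z$. Applying the induction hypothesis at the $k-1$ leaves completes the step.

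If $a$ is non-solid, apply this statement to a sector at $a$ not containing $ab$. If $a$ is solid, then any neighbor $x\ne b$ is non-solid, and we use a sector at $x$ not containing $xa$. The paths obtained cannot return to $a$ or $b$, since a short cycle would then join two different sectors. □

Choose $B$ of size $O(n^{1-3\alpha}\log n)$ meeting all the sets given by Lemma 4.2. For each end $a$ of each remote edge $ab$, fix a path of length between $1$ and $3d+2$ from $a$ to $B$ that avoids $b$. Call its last vertex a *target* of the edge.

A trial consists of $m$ independent, uniformly random oriented edges. Let $\Omega(X)$ be the set of trials in which two of the $m$ edges are remote and have targets at distance at most $\ell$ from each other in $X$. This set depends only on the $B$-equivalence class of $X$. Given the first edge, the second must have an end in a set of at most $2\Lambda^2$ vertices. Hence $\Omega(X)$ has probability at most $4m^2\Lambda^2/n=o(1)$.

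Draw $T=O(n^{1-3\alpha}\log^2n)$ trials as in Lemma 3.1, with $\theta=\frac12$. Keep a trial if its edges are remote, each is at distance at least $3$ from all other edges drawn, and the two paths of each edge avoid all other edges drawn. A trial is discarded with probability

$$O\!\left(mn^{-0.44}+m^2T(k^2+\ell)/n\right)=o(1).$$

By Markov's inequality, with high probability more than half are kept. Plant the instance on every kept trial, with $Z=V\setminus M^*$, and also forbid edges between different planted sets. The copy obtained from a solution obeys this extra rule.

Conversely, let $X$ obey the rules. On the event of Lemma 3.1, some kept trial, with vertex set $M$, lies outside $\Omega(X)$. The edges of $X$ leaving $M$ end at vertices adjacent to $M$ in $H$. These vertices have no neighbors in other planted sets in either graph. By Lemma 2.1, equally many edges leave $M$ in $X$ and in $H$, so $X[M]$ has $m$ edges.

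For $a\in M$, let $y_a$ be the second vertex of its path. This is a private neighbor, and the rest of the path is present in $X$. If two of the sets $O_j$ met or were joined by an edge, then two targets of different edges would be at distance at most $6d+5$ in $X$. This is excluded, so the instance is solvable by Lemma 2.3. We have proved Theorem 1.1 under hypothesis (b).

## 5 Scheme graphs of large valency

Now let $H$ be a scheme graph with $n^{\alpha}<k\le n-3$. Put

$$\beta=10^{-3},\qquad Q=n^{10^{-6}}.$$

Note that $m^2=o(Q)$.

### 5.1 Nearly complete graphs

Suppose $n-k\le5n^{1-\beta}$. Let $G$ be the complement of $H$, of valency $k'\ge2$. Rules for copies of $G$ translate into rules for copies of $H$, so in this subsection we work with $G$ in place of $H$.

The matrix $G^2$ is symmetric and lies in the span of the scheme. Hence any two distinct non-adjacent vertices of $G$ have the same number $\mu\le k'^2/k$ of common neighbors. In particular, $10m^2\mu<k'-1$.

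Choose an induced matching with $m$ edges greedily, and plant the instance on it with $Z=V\setminus M$. Let $X$ be a copy of $G$ obeying the rules.

Each $a\in M$ has at least $k'-1-2m\mu>8m^2\mu$ private neighbors. For such a vertex there are two possible neighborhoods in $M$ in the graph $G$, and at most $4m^2$ in $X$. So there is a set $P_a$ of more than $\mu$ private neighbors that share the same neighborhood $G_a\subseteq M$ in $G$ and the same neighborhood $X_a\subseteq M$ in $X$. We have $a\in G_a$ and $|X_a|=|G_a|$. Choose $y_a\in P_a$, so that $O_j=X_{a_j}\cup X_{b_j}$.

Let $x\notin M$ be non-adjacent to $a$ in $G$. Then $x$ has at most $\mu$ neighbors in $P_a$, so it is non-adjacent to some $y\in P_a$. Counting the common neighbors of $x$ and $y$ in both graphs gives

$$|N_X(x)\cap X_a|=|N_G(x)\cap G_a|.\tag{2}$$

Taking $x=y_{a'}$, with $a'$ in another planted edge, shows that the sets $O_j$ are disjoint. By Lemma 2.3 they partition $M$ into pairs.

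We claim that, for all $x\notin M$ and all $j$,

$$|N_X(x)\cap O_j|=|N_G(x)\cap\{a_j,b_j\}|.\tag{3}$$

If the right side is $0$, then so is the left, by (2). If it is $1$, then $x$ is non-adjacent to some $a\in\{a_j,b_j\}$. By (2) it misses a vertex of $X_a$, so the left side is at most $1$. Thus the left side never exceeds the right. Summing over $j$ and using Lemma 2.1 gives (3).

Finally, let $a\in\{a_j,b_j\}$ and $i\ne j$. In $G$ there are $2\mu$ walks of length two from $y_a$ to $\{a_i,b_i\}$, all with middle vertex outside $M$. In $X$ there are $2\mu$ walks of length two from $y_a$ to $O_i$. By (3), those with middle vertex outside $M$ already account for all of them. So no edge of $X$ joins $X_a$ to $O_i$, and the instance is solvable by Lemma 2.3.

From now on we assume $n-k>5n^{1-\beta}$.

### 5.2 Vertices with almost equal neighborhoods

Put $\delta(a,b)=|N(a)\setminus N(b)|$. This is half the Hamming distance between two rows of $H$. It depends only on the relation containing $(a,b)$. Hence all $\delta$-balls of radius $\rho$ have the same size $v(\rho)$.

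For every edge $ac$ we have

$$\big|\{a':\delta(a,a')\le\rho,\ H_{a'c}=0\}\big|\le\frac{2\rho}{k}\,v(\rho).\tag{4}$$

Indeed, the average of the left side over $c\in N(a)$ is at most $\rho v(\rho)/k$. The left side depends only on the relation containing $(a,c)$, and this relation accounts for at least half of $N(a)$.

**Lemma 5.1.** *There is an $r$ with $kn^{-3\beta}\le r\le kn^{-\beta}$ such that $\delta$ takes no value in $(r,Qr]$.*

*Proof.* Suppose $r<\delta(a,b)\le Qr$. Each vertex in the ball of radius $r/2$ about $b$ has at most $r/2$ neighbors in $N(a)\setminus N(b)$, a set of size greater than $r$. So some $c\in N(a)$ is non-adjacent to at least half of this ball. The ball lies within distance $2Qr$ of $a$, and (4) gives

$$v(2Qr)\ge\frac{k}{8Qr}\,v(r/2).$$

Consider $r_i=kn^{-\beta}/(8Q(4Q)^i)$ for $i=0,\dots,1000$. These numbers lie in the required range, and $r_i/2=2Qr_{i+1}$. If each interval $(r_i,Qr_i]$ contained a value of $\delta$, we would get $v(2Qr_0)\ge n^{1001\beta}>n$. □

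Fix such an $r$, and note that $r\ge n^{2\beta}$. By the lemma, $\delta\le r$ is an equivalence relation. Its classes, which we call *clusters*, all have size $s=v(r)$.

Put $\hat H_{ac}=1$ if some edge joins the cluster of $a$ to the cluster of $c$, and $\hat H_{ac}=0$ otherwise. The two clusters may coincide. The matrix $\hat H$ is the support of $EHE$, where $E$ is the matrix of the equivalence relation. It is therefore a sum of relations, and has a constant row sum $\hat k$.

Applying (4) twice shows that, if an edge joins two clusters, then at least a fraction $1-4r/k$ of the pairs between them are edges. Hence $\hat k\le k+5r<n$, so there are at least two clusters. Define $\hat\delta$ from $\hat H$ as $\delta$ was defined from $H$. For $a,b$ in different clusters,

$$\hat\delta(a,b)\ge Qr-5r\ge D:=Qr/2.\tag{5}$$

If $s=1$, then $\hat H=H$, and we will use Corollary 3.2. If $s\ge2$, the following lemma takes its place. Call a set $M$ *clean* if $|M|\le2m^2$, no cluster is contained in $M$, and $H$ and $\hat H$ agree on pairs of distinct vertices of $M$. Put

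$$Z(M)=\{z\notin M:\ H_{az}=\hat H_{az}\text{ for all }a\in M\}.$$

For clean $M$, this set misses at most $(5r+1)|M|=o(D)$ vertices.

**Lemma 5.2.** *Let $M$ be clean, and let the copy $X$ agree with $H$ outside $M$. Then there is a permutation $\varphi$ of $M$ such that*

$$X_{uv}=H_{\varphi(u)\varphi(v)},\qquad X_{uz}=H_{\varphi(u)z}\qquad(u,v\in M,\ z\in Z(M)).$$

*Proof.* The copy $X$ has its own clusters. For two vertices outside $M$, the values of $\delta$ in $X$ and $H$ differ by at most $|M|\le r$. By Lemma 5.1, the two partitions into clusters coincide outside $M$. Every cluster of $H$ meets $V\setminus M$, and all clusters have size $s$. So some permutation $\varphi$, equal to the identity outside $M$, maps the clusters of $X$ onto those of $H$.

Suppose an edge of $X$ joins two clusters of $X$. At least a fraction $(|M|+1)^{-2}>4r/k$ of the pairs between these clusters avoid $M$. Hence one such pair is an edge of $X$, and therefore of $H$. This shows that $X_{xy}\le\hat H_{\varphi(x)\varphi(y)}$ for all $x,y$.

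Both claimed equations thus hold with $\le$ in place of $=$. By Lemma 2.1 the two sides have equal sums, so equality holds throughout. □

### 5.3 Sparse graphs

Suppose $k\le n^{1-10\beta}$. A trial again consists of $m$ independent, uniformly random oriented edges.

**The case $s\ge2$.** Draw one trial. With probability $1-O(m^2k/n)$, vertices of different edges are distinct and non-adjacent in $\hat H$, and each $a\in M$ has at least $k/2$ private neighbors. The second assertion follows from Markov's inequality, since two independent uniform vertices have $k^2/n$ common neighbors on average.

Vertices of different edges then lie in different clusters. A cluster contained in $M$ would have to be one of the edges. All edges of the scheme graph would then lie inside clusters of size two, contrary to $k\ge2$. So $M$ is clean.

Plant the instance with $Z=Z(M)$. Since $D\le k$, each $a\in M$ has a private neighbor in $Z$. If $X$ obeys the rules, take $\varphi$ from Lemma 5.2. The vertices $\varphi^{-1}(a_j)$ and $\varphi^{-1}(b_j)$ are adjacent in $X$. By (R2), applied to the private neighbors, both are incident with $j$. So the instance is solvable by Lemma 2.3.

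**The case $s=1$.** Now $\delta(a,b)>3r$ for all $a\ne b$. Choose $B$ of size $O((n/r)\log n)$ meeting every set

$$N(c)\setminus\big(N(a)\cup N(a')\cup N(a'')\big)$$

that has at least $r$ elements. In particular, distinct vertices have distinct neighborhoods in $B$.

Say that $c$ *conflicts* with a list $L$ if $c\notin L$ and $N(c)\cap B\subseteq\bigcup_{a\in L}N(a)$. In that case the neighborhoods of the at most three members of $L$ cover all but fewer than $r$ vertices of $N(c)$. One member covers more than $r$ of them. It misses more than $3r$, so a second member also covers more than $r$. Since $\sum_a|N(a)\cap N(c)|=k^2$, a uniformly random vertex covers more than $r$ vertices of $N(c)$ with probability at most $q:=k^2/(rn)$.

Draw $T=O((n/r)\log^2n)$ trials as in Corollary 3.2, with $\theta=\frac12$, $w=2m$ and $\lambda=2m/n$. Then $wT\lambda=o(1)$. Keep a trial if it is an induced matching, is disjoint from $B$ and from all other trials, and has no vertex that conflicts with a list of any trial.

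The members of a list come from independent edges. Thus a vertex conflicts with a given list of another trial with probability at most $3q^2$, and with a given list of its own trial with probability at most $3q$. A trial is therefore discarded with probability

$$O\!\left(m^2\left(k/n+T/n+q+Tq^2\right)\right)=o(1).$$

Here we used $q\le n^{-7\beta}$ and

$$Tq^2=O\!\left((k/r)^3(k/n)\log^2n\right)=O(n^{-\beta}\log^2n).$$

With high probability more than half of the trials are kept. Plant the instance on all of them, with $Z=B$.

Let $X$ obey the rules. On the event of Corollary 3.2, some kept trial $M$ admits an induced embedding $\psi$ of $H[B\cup M]$ in $X$ fixing $B$. For $c\in M$, the neighborhood of $\psi(c)$ in $B$, taken in $X$, is $N(c)\cap B$. No vertex outside $M^*$ has this neighborhood, so $\psi(c)\in M^*$. By (R2) and the absence of conflicts, $c\in L(\psi(c))$. Hence the edges $\psi(a_j)\psi(b_j)$ satisfy part 1 of Lemma 2.3, and the instance is solvable.

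### 5.4 Dense graphs

Suppose finally that $k>n^{1-10\beta}$. Put $\gamma=n^{-13\beta}$, so that $D\ge\gamma n$. We reduce from maximum cut. Let $G$ be a graph on $\{1,\dots,m\}$ with maximum cut size $\mathrm{mc}(G)$. The question is whether $\mathrm{mc}(G)\ge g$, for a given integer $g\ge1$.

A vertex $z$ *separates* $c$ from $(a,b)$ if $\hat H_{az}=\hat H_{bz}\ne\hat H_{cz}$. The number of such $z$ is

$$\hat\delta(a,c)+\hat\delta(c,b)-\hat\delta(a,b).$$

An ordered pair $(a,b)$ from different clusters is *tight* if every $c$ in a third cluster is separated from it by at least $D/2$ vertices.

For ordered pairs $e=(a,b)$ and $f=(c,d)$, put

$$[e,f]_X=X_{ac}-X_{ad}-X_{bc}+X_{bd},\qquad[e,f]=[e,f]_{\hat H}.$$

We say that $e$ and $f$ *interact* if $[e,f]\ne0$.

**Lemma 5.3.** *One can compute in polynomial time a probability distribution $\nu$ on tight pairs such that*

1. *each end of the pair is uniformly distributed on $V$;*
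2. *$\nu(a,b)$ depends only on the clusters of $a$ and $b$;*
3. *two independent samples interact with probability at least $\gamma^3/8$.*

*Proof.* Choose $a,b$ independently and uniformly, and build a chain of steps from $a$ to $b$. If they lie in one cluster, the chain is empty. Otherwise start with the single step $(a,b)$. In each round, replace every non-tight step $(x,y)$ by $(x,c),(c,y)$, where $c$ is chosen uniformly among the vertices violating tightness.

Each replacement decreases the sum of $\hat\delta-D/2$ over the steps. By (5), each term is at least $D/2$. The process therefore ends with at most $2/\gamma$ steps, all tight.

Let $\tilde\nu(x,y)$ be the expected number of occurrences of the step $(x,y)$, and let $\nu$ be its normalization. These expectations can be computed round by round. The probability of inserting $c$ into $(x,y)$ depends only on the relations between the three vertices. By induction on the rounds, $\tilde\nu$ is constant on each relation, which gives property 1. The construction is invariant under permutations within clusters, which gives property 2.

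Let $p=\hat k/n$. By (5), both $p$ and $1-p$ are at least $\gamma$. Let $e,f$ consist of four independent uniform vertices. Since $\hat H-pJ$ has zero row and column sums, $\mathbb E\,[e,f]^2=4p(1-p)$. As $[e,f]^2\le4$, the two pairs interact with probability at least $p(1-p)\ge\gamma/2$.

Build independent chains for $e$ and $f$. By telescoping, $[e,f]$ is the sum of $[e',f']$ over their steps $e'$ and $f'$. Hence the interacting pairs have mass at least $\gamma/2$ under $\tilde\nu\otimes\tilde\nu$. Since $\tilde\nu$ has total mass at most $2/\gamma$, property 3 follows. □

We now define a trial by dependent random choice (see [10]). Put $\eta=\gamma^3/16$. Call a pair *rich* if the pairs interacting with it have $\nu$-measure at least $\eta$. By Lemma 5.3, the rich pairs have measure at least $\eta$. Let $\kappa(e,e')$ be the measure of the pairs that interact with both $e$ and $e'$.

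1. Draw an auxiliary pair $f_0$ from $\nu$, conditioned on being rich.
2. Draw $e_1,\dots,e_m$ independently from $\nu$, conditioned on interacting with $f_0$.
3. If $\kappa(e_i,e_j)<\eta^4$ for some edge $ij$ of $G$, declare the trial void and put $M=\emptyset$.
4. Otherwise, for each edge $ij$ with $i<j$, draw $f_{ij}$ from $\nu$, conditioned on interacting with both $e_i$ and $e_j$.

The *pairs of the trial* are the $e_i$ and the $f_{ij}$, and $M$ is the set of their ends. Thus $|M|\le2m^2$.

The law of $(e_i,e_j)$ has density at most $\eta^{-3}\kappa$ with respect to $\nu\otimes\nu$. So a trial is void with probability at most $m^2\eta=o(1)$. Given all earlier draws, each pair has density at most $\eta^{-4}$ with respect to $\nu$. Each of its ends therefore equals a given vertex with conditional probability at most

$$\frac1{\eta^4n}\le n^{-0.8}.\tag{6}$$

In particular, with high probability all ends are distinct.

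We impose (R1) and the following rule, for a set $Z$ specified below.

- **(R4)** If $(a,b)$ is a pair of the trial, $z\in Z$ and $H_{az}=H_{bz}$, then $X_{az}=X_{bz}=H_{az}$.

The *score* of the trial is the linear function

$$S(X)=\sum_{ij\in E(G)}\left(\frac{[e_i,f_{ij}]_X}{[e_i,f_{ij}]}-\frac{[e_j,f_{ij}]_X}{[e_j,f_{ij}]}\right).$$

It always satisfies $|S(X)|\le2m^2$.

Call $X$ *faithful* to the trial if there is a map $\varphi:M\to V$ with the following two properties. It sends each end of each pair into the cluster of one of the two ends of that pair, and $X_{uv}=\hat H_{\varphi(u)\varphi(v)}$ for distinct $u,v\in M$. In that case there are $x_i,y_{ij}\in\{0,\pm1\}$ with

$$S(X)=\sum_{ij\in E(G)}y_{ij}(x_i-x_j)\le\sum_{ij\in E(G)}|x_i-x_j|\le2\,\mathrm{mc}(G).\tag{7}$$

The last step holds because a convex function on $[-1,1]^m$ attains its maximum at a vertex.

Conversely, suppose $H$ and $\hat H$ agree on distinct vertices of $M$. Interchanging the ends of suitable pairs realizes any choice of signs $x_i,y_{ij}$. This gives a copy that obeys the rules and has score $2\,\mathrm{mc}(G)$. For disjoint trials it can be done simultaneously.

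**The case $s\ge2$.** Draw one trial. By Lemma 5.3, given their clusters, the ends are independent and uniform within these clusters. So $H$ and $\hat H$ agree on distinct vertices of $M$ with probability $1-O(m^4r/k)$. If $s>2m^2$, no cluster fits inside $M$. If $s\le2m^2$, then by (6) with high probability no two ends share a cluster. Thus $M$ is clean with high probability. Take $Z=Z(M)$.

Let $X$ obey the rules, and take $\varphi$ from Lemma 5.2. Suppose an end $u$ of a pair had $\varphi(u)$ in a third cluster. The pair is tight and $Z$ misses $o(D)$ vertices, so some $z\in Z$ would separate $\varphi(u)$ from the pair. This contradicts (R4). Hence $X$ is faithful. By (7), a copy obeying the rules can reach score $2g$ exactly when $\mathrm{mc}(G)\ge g$.

**The case $s=1$.** Choose $B$ of size $O(\gamma^{-1}\log n)$ that contains a vertex separating $c$ from $(a,b)$ whenever there are at least $D/2$ such vertices. The case $a=b$ shows that distinct vertices have distinct neighborhoods in $B$.

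Draw $T=O(m^2\gamma^{-1}\log^2n)$ trials as in Corollary 3.2, with

$$\theta=\frac1{4m^2},\qquad w=2m^2,\qquad\lambda=2m^2n^{-0.8}.$$

The condition $wT\lambda\le\theta/6$ holds. Keep a trial if it is not void, its ends are distinct, and it is disjoint from $B$ and from all other trials. By (6), with high probability the number $T'$ of kept trials exceeds $T/2$. Let $M^*$ be their union, impose the rules with $Z=B$, and add up their scores. If $\mathrm{mc}(G)\ge g$, the total $2gT'$ can be reached.

Suppose $\mathrm{mc}(G)\le g-1$, and let $X$ obey the rules. Consider a kept trial that admits an embedding $\psi$ as in Corollary 3.2, and a vertex $c$ of this trial. As in Section 5.3, $\psi(c)\in M^*$, so $\psi(c)$ is an end of some pair $(a,b)$. By (R4), no vertex of $B$ separates $c$ from $(a,b)$. Tightness gives $c\in\{a,b\}$. Thus $\psi$ maps each pair of the trial to itself, and $X$ is faithful to the trial with $\varphi=\psi^{-1}$.

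On the event of Corollary 3.2, the total score is therefore at most

$$(2g-2)T'+2m^2\theta T<2gT'.$$

**The weights.** In both cases, twice the total score has integer coefficients of absolute value at most $2$, on entries that no rule prescribes. Its value is less than $n^2$. Add weight $n^2$ on the prescribed edges and $-n^2$ on the prescribed non-edges. Let $\tau$ be $n^2$ times the number of prescribed edges, plus $4gT'$, where $T'=1$ if $s\ge2$. A copy has weight at least $\tau$ exactly when it obeys the rules and has total score at least $2gT'$.

Sections 4 and 5 together cover all valencies in hypothesis (a). Every construction uses only $H$ and $\Phi$, and runs in polynomial time. This completes the proof of Theorem 1.1. □

## 6 The convex hull of an association scheme

*Proof of Corollary 1.2.* Given $\Phi$, construct a member of the family with $n\ge|\Phi|^{1/\varepsilon}$ and apply Theorem 1.1. The weights are polynomially bounded. A polynomial time algorithm for (1) would give $\mathrm{NP}\subseteq\mathrm{coRP}$, and hence $\mathrm{NP}=\mathrm{ZPP}$. This proves part 1.

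For part 2, note that (1) is a linear optimization problem over the convex hull whenever $H$ is a sum of relations. If some $A_i$ has valency between $2$ and $n-3$, take $H=A_i$.

Otherwise, since the valencies of $A_1,\dots,A_d$ sum to $n-1$, there are three possibilities.

- The scheme has one class. Then the convex hull is a point.
- The scheme has two classes, of valencies $1$ and $n-2$. Then linear optimization is a weighted perfect matching problem.
- All valencies equal $1$. Then $H=A_1+A_2$ is 2-regular, and satisfies (b) for large $n$.

This proves part 2 and the final assertion. □

**Example 6.1.** Corollary 1.2 applies to hypercubes and to every other constructible family of Hamming, Johnson or Grassmann graphs with $2\le k\le n-3$. It also applies to Paley graphs, to the incidence graphs of the Desarguesian projective planes, and to every constructible family of cubic graphs. For none of these can a bound computable in polynomial time equal the optimum for all weights, unless $\mathrm{NP}=\mathrm{ZPP}$.

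### Remarks

1. All copies have the same number of edges. We may therefore change the sign of the weights and add a large constant. The hardness results then hold for minimization with positive weights that satisfy the triangle inequality.

2. Outside Section 5.4, the weights lie in $\{0,\pm1\}$. In those cases it is already hard to decide whether a partially specified graph can be completed to a copy of $H$.

3. We have not treated arbitrary regular graphs of valency above $n^{1/200}$, or even arbitrary sums of relations in that range. The proof of (4) needs the edges to come from one relation and its transpose, and Lemma 5.1 fails for high powers of a cycle. We do not know whether Theorem 1.1 holds for all regular graphs with $2\le k\le n-3$, or whether the reduction can be made deterministic.

## References

[1] L. Babai. On the order of uniprimitive permutation groups. *Annals of Mathematics*, **113**:553–568, 1981.

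[2] A.I. Barvinok and A.M. Vershik. Convex hulls of orbits of representations of finite groups and combinatorial optimization. *Functional Analysis and Its Applications*, **22**:224–225, 1988.

[3] J. Carmesin. Local 2-separators. *Journal of Combinatorial Theory, Series B*, **156**:101–144, 2022.

[4] E. de Klerk, F.M. de Oliveira Filho, and D.V. Pasechnik. Relaxations of combinatorial problems via association schemes. In *Handbook on Semidefinite, Conic and Polynomial Optimization*, pages 171–199. Springer, 2012.

[5] E. de Klerk and D.V. Pasechnik. On semidefinite programming relaxations of association schemes with application to combinatorial optimization problems. CentER Discussion Paper 2009–54, Tilburg University, 2009.

[6] F. de Meijer and R. Sotirov. On integrality in semidefinite programming for discrete optimization. arXiv:2306.09865, 2023.

[7] A. Drucker. New limits to classical and quantum instance compression. *SIAM Journal on Computing*, **44**:1443–1479, 2015.

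[8] J. Edmonds. Maximum matching and a polyhedron with 0,1-vertices. *Journal of Research of the National Bureau of Standards*, **69B**:125–130, 1965.

[9] L. Fortnow and R. Santhanam. Infeasibility of instance compression and succinct PCPs for NP. *Journal of Computer and System Sciences*, **77**:91–106, 2011.

[10] J. Fox and B. Sudakov. Dependent random choice. *Random Structures & Algorithms*, **38**:68–99, 2011.

[11] M.R. Garey and D.S. Johnson. *Computers and Intractability*. Freeman, 1979.

[12] S.C. Gutekunst and D.P. Williamson. The unbounded integrality gap of a semidefinite relaxation of the traveling salesman problem. *SIAM Journal on Optimization*, **28**:2073–2096, 2018.

[13] B.M.P. Jansen and D. Marx. Characterizing the easy-to-find subgraphs from the viewpoint of polynomial-time algorithms, kernels, and Turing kernels. In *Proceedings of SODA*, 2015. arXiv:1410.0855.

[14] D.G. Kirkpatrick and P. Hell. On the complexity of general graph factor problems. *SIAM Journal on Computing*, **12**:601–609, 1983.

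[15] C.H. Papadimitriou and M. Yannakakis. The complexity of restricted spanning tree problems. *Journal of the ACM*, **29**:285–309, 1982.
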